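\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\bop{\noindent {\bf Proof.}$ \;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\vareps{{\varepsilon}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\bE{{\mathbb E}}
\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}

\begin{document}
\title{Linear integral formulas and neural networks\\ on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational (Barron) norm of Heaviside and ReLU$^k$ networks on a bounded
Lipschitz domain in $\bR^d$, $d \geq 2$, is shown not to be equivalent to the
$L^1$-norm of any linear transform, nor to its norm in any function space of
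finite cotype. On the ball, for $d \geq 3$, weights that depend linearly on the
target and reproduce it to accuracy $\vareps$ need total mass of exact order
$\vareps^{-(d-2)/(2k+2)}$, although mass $1$ suffices for a nonlinear choice.
On the cube the loss is at most a power of $\log(1/\vareps)$. Consequences for
extension operators and tensor products are derived.
\end{abstract}

\section{Introduction}

A network with one hidden layer is a weighted sum of units. When the sum is
replaced by an integral, a large class of functions can be represented exactly.
The least total weight needed for a function is its {\it variation} with
respect to the units, often called its Barron norm. This number controls
approximation by finitely many units at a rate independent of the dimension
\cite{ba93}. One would therefore like to read it off from the function, together
with weights that nearly attain it.

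In two settings a linear operation does this. On an interval, the weights for
Heaviside units come from the derivative, and the functions of finite variation
form the classical space $BV$. This is Proposition 9.1 in Kainen and Vogt
\cite{kv13}, whose study of networks through Bochner integrals and tensor
products is our starting point. On all of $\bR^d$, the weights are a filtered
Radon transform of the function \cite{it91,kkk97,kkv10}. Apart from polynomial
terms, their total mass is exactly the variation, by work of Ongie, Willett,
Soudry and Srebro \cite{owss20} and of Parhi and Nowak \cite{pn21}.

Approximation, however, usually takes place on a bounded domain in several
variables. There the norm is described by an infimum, either over
representations or over extensions to $\bR^d$ \cite{sx23}. Linear formulas give
upper bounds for it. The comparisons with Sobolev and Besov spaces, including
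the recent sharp ones, are inclusions with a gap between them
\cite{msx24,lw26}. Is there a better formula, adapted to the domain, which plays
the part of the derivative on an interval?

Our main result, Theorem \ref{th:main}, says that there is none. On a bounded
Lipschitz domain of dimension at least two, no linear operator $T$ makes
$\|Tf\|_{L^1}$ equivalent to the variation of $f$. Here $L^1$ may be replaced by
any function space of finite cotype. This excludes every description of $BV$ or
Radon-transform type, and every description of Sobolev, Besov or
Triebel--Lizorkin type with exponents in $[1,\infty)$.

On the ball the failure is a curse of dimensionality. On polynomials of degree
$n$, each such expression is wrong by a factor of order at least
$n^{(d-2)/4}/\sqrt{\log n}$, and for $n = d$ by a factor exponential in $d$.
For formulas that produce actual network weights we find the exact order of the
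loss, which is $\vareps^{-(d-2)/(2k+2)}$ at accuracy $\vareps$. This differs
from Barron's lower bound for a fixed basis \cite{ba93}: our linear formulas may
use all the units and have any rank. The loss comes from the boundary, and on a
cube it is only polylogarithmic.

Several of the methods have classical sources. Paley's inequality was used as an
obstruction to lattice structure by Pe{\l}czy\'nski \cite{pe77}, for the disc
algebra and its dual. The comparison of Gaussian sums with square functions in
such questions goes back to Gordon and Lewis \cite{gl74} and Pisier \cite{pi78}.
Ridge polynomial expansions on the ball are due to Logan and Shepp \cite{ls75}
and Petrushev \cite{pet98}. The power $n^{(d-2)/2}$ is familiar as the order of
the projection constant of spherical polynomials \cite{da74}, and Lemma
\ref{lm:top} is a spherical relative of Yudin's inequality for Fourier
coefficients on a convex curve \cite{yu01}. To our knowledge, these phenomena
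have not previously been found in the variation spaces of networks on domains.

Section 2 gives the definitions, and sections 3 and 4 develop the needed facts
about polynomials on the ball and the sphere. The Main Theorem is proved in
section 5. Section 6 treats the cube. Section 7 applies the theorem to extension
operators and stable weights, and section 8 interprets it through tensor
products. Remaining questions are in section 9, and an appendix states the
theorems quoted from the literature.

\section{Variational norms and linear formulas}

Let $\Omega$ be a nonempty open subset of the unit ball of $\bR^d$, and let
$\cX = L^2(\Omega)$, with inner product $\langle \cdot,\cdot \rangle$. Fix an
integer $k \geq 0$. The units are
$$\Phi(e,b)(x) := (e \cdot x - b)_+^k, \qquad
(e,b) \in Y := S^{d-1} \times [-2,2].$$
Thus $k = 0$ gives the Heaviside function and $k = 1$ the ReLU. Put
$G = \Phi(Y)$. The variation $\|\cdot\|_G$ is the Minkowski functional of the
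closed convex hull of $\pm G$ in $\cX$, and $\cX_G$ is the Banach space on which
it is finite \cite[section 2]{kv13}.

Let $\cM(Y)$ be the space of finite signed measures on $Y$. The map
$\Phi: Y \to \cX$ is continuous, so each $\mu \in \cM(Y)$ has a Bochner integral
$$\cI \mu := \cB-\int_Y \Phi(y)\, d\mu(y).$$
Since $Y$ is compact, one has (see \cite{sx23})
\begin{equation}
\|f\|_G = \min \{ \|\mu\| : \cI \mu = f \}.
\label{eq:min}
\end{equation}
For complex-valued functions we use (\ref{eq:min}) with complex measures.

We write $\Pi_n$ for the polynomials of degree at most $n$, and $f \equiv g$
when $f - g \in \Pi_k$ on $\Omega$. Unless otherwise stated, positive constants
$c, C$ may depend on $d$, $k$ and $\Omega$, while $C_k$ depends only on $k$.

\begin{lemma}
(i) If $v \neq 0$ and $\rho$ is smooth, then, with norms taken on $[-|v|,|v|]$,
$$\|\rho(v \cdot x)\|_G \leq C_k \Big( |v|^k \|\rho^{(k+1)}\|_1 +
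\sum_{i \leq k} |v|^i \|\rho^{(i)}\|_\infty \Big).$$
All polynomials lie in $\cX_G$, and $\Pi_k$ is spanned by the units with
$b \leq -1$.

(ii) If $f \in \cX_G$ is smooth and $L \subset \Omega$ is a compact segment with
unit direction $v$, then $\int_L |\partial_v^{k+1} f| \leq k!\, \|f\|_G$.
\label{lm:basic}
\end{lemma}

\bop (i) By rescaling, assume $|v| = 1$. Apply Taylor's formula at $-1$. The
remainder is $\frac{1}{k!}\int_{-1}^1 \rho^{(k+1)}(b)(t-b)_+^k\,db$. The Taylor
polynomial is a combination of the functions $(t-b)^k$ for $k+1$ fixed values of
$b$ in $[-2,-1]$. The last assertions follow because the powers $(e \cdot x)^i$
span the homogeneous polynomials of degree $i$.

(ii) Along a line parallel to $v$, the derivative of order $k+1$ of a unit is a
point mass of size at most $k!$. By (\ref{eq:min}), the integral of
$|\partial_v^{k+1} f|$ over a thin cylinder around $L$ is at most
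$k!\,\|f\|_G$ times the area of its cross-section. Now shrink the cylinder.
\eop

We consider two kinds of formula. The first is a formula for the norm. Let $\cZ$
be a Banach function space, so that $|z| \leq |z'|$ implies
$\|z\| \leq \|z'\|$. Call $\cZ$ {\it admissible} if it has finite cotype; the
only property we use is Theorem \ref{th:maurey}. The spaces $L^p$ and the mixed
spaces $L^p(L^q)$, with $1 \leq p,q < \infty$, are admissible. For a subspace
$V$ of $\cX_G$, let $\Delta_\cZ(V)$ be the infimum of the numbers $\Delta$ for
which some linear $T: V \to \cZ$ satisfies
\begin{equation}
\|f\|_G \leq \|Tf\|_\cZ \leq \Delta \|f\|_G \qquad (f \in V).
\label{eq:dist}
\end{equation}
Spaces of measures may be treated as admissible too, since finitely many
measures always lie in a common $L^1(\nu)$.

The second kind is a formula for the weights. Let $\Lambda(\vareps)$ be the
infimum of the norms of linear maps $W: \cX_G \to \cM(Y)$ such that
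\begin{equation}
\|f - \cI W f\|_\cX \leq \vareps \|f\|_G \qquad (f \in \cX_G).
\label{eq:acc}
\end{equation}
Without linearity, (\ref{eq:min}) would give the value $1$ even for
$\vareps = 0$.

It is enough to achieve (\ref{eq:acc}) modulo $\Pi_k$. Indeed, let $\pi$ be the
orthogonal projection of $\cX$ onto $\Pi_k$, and let $W'$ be a linear right
inverse of $\cI$ on $\Pi_k$. Given $W_0$, put
\begin{equation}
W f := W_0 f + W' \pi (f - \cI W_0 f).
\label{eq:corr}
\end{equation}
Then $\|W\| \leq C(1 + \|W_0\|)$, and $\|f - \cI W f\|_\cX$ is the distance from
$f - \cI W_0 f$ to $\Pi_k$.

\section{Ridge polynomials on the ball}

In this section $\Omega$ is the unit ball and $d \geq 2$. We find the
coefficients of a measure $\mu$ that can be recovered from $\cI\mu$.

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. Let $\cP_n$ be the
space of restrictions to the sphere of homogeneous polynomials of degree $n$.
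Then $\cP_n = \cH_n \oplus \cH_{n-2} \oplus \cdots$, where $\cH_l$ denotes the
spherical harmonics of degree $l$. Let $\cV_n$ be the orthogonal complement of
$\Pi_{n-1}$ in $\Pi_n \subset \cX$. Put
$$s := k + (d+1)/2,$$
and let $Q_m$ be the orthogonal polynomial of degree $m$ for the weight
$(1-b^2)^s$, normalized by $Q_m(1) = 1$. Finally, $U_m$ is the Chebyshev
polynomial with $U_m(\cos\theta)\sin\theta = \sin(m+1)\theta$.

\begin{lemma}
(i) For $u \in \cV_n$,
$\int u^2 d\sigma = (2n+d)\|u\|_\cX^2 / |S^{d-1}|$. Restriction to the sphere
maps $\cV_n$ onto $\cP_n$.

(ii) There is a function $\psi_n$ such that
$\langle \Phi(e,b), u \rangle = u(e)\psi_n(b)$ for all $u \in \cV_n$. If
$m := n-k-1 \geq 0$, then $\psi_n$ vanishes for $|b| \geq 1$, and
$$\psi_n(b) = c_{d,k}\,(1-b^2)^s Q_m(b) \qquad (|b| \leq 1),$$
where $c_{d,k} > 0$ does not depend on $n$.

(iii) For $n > k$,
$$\|\psi_n\|_\infty \leq C n^{-s-1/2}, \qquad
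\int_{-1}^1 \frac{\psi_n^2\,db}{(1-b^2)^s} \leq C n^{-2s-1}, \qquad
\int_{-1}^1 \psi_n U_m\, db \geq c\, n^{-s-1/2}.$$
\label{lm:orth}
\end{lemma}

\bop (i) Apply the divergence theorem to $u^2 x$, noting that
$x \cdot \nabla u - nu \in \Pi_{n-1}$. This gives the identity, so restriction
is injective. Members of $\cV_n$ have the parity of $n$, so they restrict to
members of $\cP_n$. The two spaces have the same dimension.

(ii) Let $a = (d-1)/2$. The integral of $u$ over the section $e \cdot x = t$ is
$(1-t^2)^a r(t)$, where $r$ is a polynomial of degree at most $n$. The value
$r(1)$ is $u(e)$ times the volume of the unit ball of $\bR^{d-1}$. Since $u$ is
orthogonal to $\Pi_{n-1}$, the polynomial $r$ is orthogonal to lower degrees for
the weight $(1-t^2)^a$. By Theorem \ref{th:jacobi},
$$(1-t^2)^a r(t) = \frac{(-1)^n r(1)}{2^n (a+1)_n}\,
\frac{d^n}{dt^n}(1-t^2)^{n+a}.$$
Multiply by $(t-b)_+^k$ and integrate. For $n > k$, integration by parts gives
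the stated formula, because $n + a = m + s$ and
$(a+1)_n = (a+1)_{k+1}(s+1)_m$.

(iii) The first two bounds follow from the estimate in Theorem \ref{th:jacobi}.
The leading coefficient of $U_m$ is $2^m$. Hence $m$ integrations by parts turn
the last integral into
$$c_{d,k}\, \frac{m!}{(s+1)_m} \int_{-1}^1 (1-b^2)^{m+s}\, db,$$
which has order $n^{-s} n^{-1/2}$. \eop

A function $w(e,\theta)$ on $S^{d-1} \times (0,\pi)$ will be identified with the
measure $w\, d\sigma\, d\theta$ on $Y$, where $b = \cos\theta$.

\begin{lemma}
Let $L > k$, and suppose that $w(\cdot,\theta)$ is orthogonal to $\cH_l$ for all
$l < L$ and all $\theta$. Then
$\|\cI w\|_\cX \leq C L^{-s} \|w\|_{L^2(d\sigma\, d\theta)}$.
\label{lm:smooth}
\end{lemma}

\bop Let $u = \sum u_n$ be a polynomial, with $u_n \in \cV_n$. By Lemma
\ref{lm:orth}(ii), $\langle \cI w, u \rangle$ is the integral of $w$ against
$\sum_{n \geq L} u_n(e)\psi_n(\cos\theta)$. The measure $d\theta$ is dominated
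by $(1-b^2)^{-s} db$, for which these $\psi_n$ are orthogonal. So the squared
$L^2$-norm of the sum is at most
$$C \sum_{n \geq L} n^{-2s-1}(2n+d)\|u_n\|_\cX^2 \leq C L^{-2s}\|u\|_\cX^2.$$
Apply the Cauchy--Schwarz inequality. \eop

For $j \geq 1$, let $p_j$ be the polynomial with $p_j^{(k+1)} = k!\, U_{j-1}$
and $p_j^{(i)}(0) = 0$ for $i \leq k$. It has degree $j+k$ and the parity of
$j+k$. Define
$$f_{j,e}(x) := p_j(e \cdot x).$$
For each $x$, the function $e \mapsto f_{j,e}(x)$ belongs to $\cP_{j+k}$.
Taylor's formula and Lemma \ref{lm:basic}(i) give
\begin{equation}
f_{j,e} \equiv \cB-\int_0^\pi \sin j\theta \; \Phi(e,\cos\theta)\, d\theta,
\label{eq:fj}
\end{equation}
\begin{equation}
\Big\| \sum_j a_j f_{j,e} \Big\|_G \leq
C_k \int_0^\pi \Big| \sum_j a_j \sin j\theta \Big|\, d\theta .
\label{eq:fjnorm}
\end{equation}
Let $\eta_j(\cos\theta) := \sin j\theta$ for $0 \leq \theta \leq \pi$, and let
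$\eta_j(b) := 0$ for $|b| \geq 1$.

\begin{proposition}
Let $P \in \cP_{j+k}$ and $f = \cI\mu$. The number
$$c_j(f;P) := \frac{2}{\pi} \int_Y P(e)\, \eta_j(b)\, d\mu(e,b)$$
does not depend on the choice of $\mu$. It is linear in $f$, vanishes for
$f \in \Pi_k$, and satisfies
\begin{equation}
|c_j(f;P)| \leq \frac{2}{\pi} \|P\|_\infty \|f\|_G, \qquad
c_j(f_{i,e};P) = \delta_{ij} P(e).
\label{eq:coef}
\end{equation}
\label{pr:coef}
\end{proposition}

\bop Suppose $\cI\mu = 0$. Let $n \geq j+k$ have the parity of $j+k$. Then $P$
is the restriction of some $u \in \cV_n$, and so
$\int P(e)\psi_n(b)\,d\mu = \langle \cI\mu, u \rangle = 0$. It suffices to show
that $\eta_j$ is a uniform limit of combinations of these $\psi_n$.

The polynomial multiples of $(1-b^2)^s$ are dense in $C_0(-1,1)$. A dense
subspace meets each closed subspace of finite codimension in a dense subset of
the latter. Apply this to the functions that are orthogonal, with respect to
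$db$, to all polynomials of degree less than $j-1$. The function $\eta_j$ is one
of them. The polynomial multiples of $(1-b^2)^s$ among them are exactly the
combinations of the $\psi_n$ with $n \geq j+k$. Taking even or odd parts removes
the $\psi_n$ of the wrong parity.

The remaining assertions follow from (\ref{eq:min}), Lemma \ref{lm:basic}(i) and
(\ref{eq:fj}). \eop

\section{Leading terms of spherical polynomials}

Let $Z_l(e \cdot e')$ be the reproducing kernel of $\cH_l$ in $L^2(\sigma)$, and
let $h_l := Z_l(1) = \dim \cH_l$. The reproducing kernel of $\cP_n$ is
$K_n := Z_n + Z_{n-2} + \cdots$; we put $K_n = 0$ for $n < 0$. The expansion of
the Poisson kernel gives
\begin{equation}
\sum_{n \geq 0} K_n(\cos\alpha) z^n =
(1 - z e^{i\alpha})^{-d/2} (1 - z e^{-i\alpha})^{-d/2}.
\label{eq:gen}
\end{equation}
Hence the coefficient of $e^{in\alpha}$ in $Z_n(\cos\alpha)$ is
$$\beta_n := \binom{n + d/2 - 1}{n}.$$
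For fixed $d$, the number $h_n$ has order $n^{d-2}$ and $\beta_n$ has order
$n^{(d-2)/2}$.

\begin{lemma}
Let $d \geq 2$, $n \geq 1$ and $P \in \cP_n$. Let $P^\sharp$ be the component of
$P$ in $\cH_n$. With norms taken for $\sigma$,
$$(i)\;\; \|P^\sharp\|_2 \leq (h_n/\beta_n)^{1/2}\, \|P\|_1, \qquad\quad
(ii)\;\; \|P^\sharp\|_\infty \leq 2^{d-2} (h_n/\beta_n)\, \|P\|_1.$$
\label{lm:top}
\end{lemma}

\bop (i) For an orthonormal pair $u,v$, put $x(t) = u\cos t + v\sin t$. Let
$L(P)$ be the coefficient of $e^{int}$ in $P(x(t))$. Clearly
$L(P) = L(P^\sharp)$. Let $\bE$ denote the average over all such pairs. The
quadratic form $\bE|L(P)|^2$ is invariant under the orthogonal group, so on
$\cH_n$ it is a multiple of $\|P\|_2^2$. Its trace is
$$\frac{1}{4\pi^2} \int_0^{2\pi}\!\!\int_0^{2\pi}
Z_n(\cos(t-t'))\, e^{-in(t-t')}\, dt\, dt' = \beta_n.$$
Therefore $\bE|L(P)|^2 = (\beta_n/h_n)\|P^\sharp\|_2^2$.

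By Theorem \ref{th:jensen}, $|L(P)|$ is at most the geometric mean of
$|P(x(t))|$. Geometric means are multiplicative and translation invariant, and
they do not exceed arithmetic means. So for every angle $\alpha$,
$$|L(P)|^2 \leq \frac{1}{2\pi}\int_0^{2\pi} |P(x(t))|\,|P(x(t+\alpha))|\, dt.$$
Give $\alpha$, independently, the distribution of the angle between two
independent uniform points of the sphere. Then $x(t)$ and $x(t+\alpha)$ are
themselves independent and uniform. Averaging yields
$\bE|L(P)|^2 \leq \|P\|_1^2$.

(ii) Average $P$ over the orthogonal maps that fix a point $e$. The result has
the form $p(e \cdot e')$, and its $L^1$-norm is at most $\|P\|_1$. Its component
in $\cH_n$ is $P^\sharp(e) Z_n(e \cdot e')/h_n$, so $p(\cos\alpha)$ has leading
Fourier coefficient $P^\sharp(e)\beta_n/h_n$. The geometric mean of
$|\sin\alpha|$ is $1/2$. Thus Theorem \ref{th:jensen} gives
$$|P^\sharp(e)|\,\frac{\beta_n}{h_n} \leq
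\frac{2^{d-2}}{\pi} \int_0^\pi |p(\cos\alpha)| \sin^{d-2}\alpha\, d\alpha
\leq 2^{d-2}\|P\|_1 .$$
\eop

\section{Main theorem}

\begin{theorem}
Let $k \geq 0$ and let $\cZ$ be admissible.

(i) Let $d \geq 2$ and let $\Omega$ be a Lipschitz domain. Then $\Delta_\cZ(V)$
is unbounded as $V$ ranges over the finite-dimensional subspaces of $\cX_G$. In
particular, there is no linear $T: \cX_G \to \cZ$ for which $\|Tf\|_\cZ$ is
equivalent to $\|f\|_G$.

(ii) Let $d \geq 2$ and let $\Omega$ be the unit ball. For every $n > k$,
$$\Delta_\cZ(\Pi_n) \geq \frac{c}{\sqrt{d \log(n+1)}}\,
\binom{n + d/2 - 1}{n}^{1/2},$$
where $c > 0$ depends only on $k$ and $\cZ$.

(iii) Let $d \geq 3$ and let $\Omega$ be the unit ball. For all sufficiently
small $\vareps$,
$$c\, \vareps^{-\frac{d-2}{2k+2}} \leq \Lambda(\vareps) \leq
C\, \vareps^{-\frac{d-2}{2k+2}}.$$
\label{th:main}
\end{theorem}

\bop (i) For each positive integer $J$ we construct a finite sum
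$F(\tau) = \sum_{j \geq 0} g_j e^{ij\tau}$, with complex-valued
$g_j \in \cX_G$, such that
\begin{equation}
\frac{1}{2\pi}\int_0^{2\pi} \|F(\tau)\|_G\, d\tau \leq C, \qquad
\|g_j\|_G \geq \frac{1}{2\,k!} \quad (1 \leq j \leq J),
\label{eq:analytic}
\end{equation}
where $C$ does not depend on $J$. The absence of negative frequencies will come
from a supporting hyperplane of $\Omega$.

Let $x^*$ minimize the first coordinate on the closure of $\Omega$. Since the
boundary is Lipschitz, there is a vector $v$ with $x^* + tv \in \Omega$ for
$0 < t \leq 1$. Necessarily $v_1 > 0$. Define affine functions
$$\xi(x) := (x_1 - x^*_1)/v_1, \qquad \zeta(x) := x_2 - x^*_2 - v_2\, \xi(x).$$
Then $\xi > 0$ on $\Omega$. With $e_2$ the second coordinate vector, the point
$x^* + tv + t'e_2$ has $\xi = t$ and $\zeta = t'$. Choose $\delta > 0$ so that
this point is in $\Omega$ whenever $1/J \leq t \leq 1$ and $|t'| \leq \delta$.

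Take nonnegative Schwartz functions $\omega$ and $\varphi$ on $\bR$, each of
integral $1$, as follows. The Fourier transform of $\omega$ is supported in
$(-1/J,1/J)$. The Fourier transform of $\varphi$ has compact support, and
$\int_{-\delta}^{\delta} \varphi > 1/2$. For a large number $\lambda$, put
$$\rho(t) := \lambda^{-k-1} e^{i\lambda t}\varphi(t), \qquad
u_a := \rho(\zeta + a\xi/\lambda), \qquad
g_j := \int_\bR \omega(a)\, e^{-iaj/J} u_a\, da .$$

When $\lambda$ is large, the frequencies of $\rho$ lie in
$[\lambda/2,2\lambda]$. For $x \in \Omega$, the frequencies of
$a \mapsto u_a(x)$ then lie in $[\xi(x)/2, 2\xi(x)]$. Hence $g_j = 0$ on
$\Omega$ for all $j < 0$, and also for all large $j$. By Poisson summation,
$$F(\tau) = 2\pi J \sum_{m \in \bZ} \omega(a_m)\, u_{a_m}, \qquad
a_m := J(\tau + 2\pi m).$$
Each $u_a$ is a ridge function. By Lemma \ref{lm:basic}(i), the mean of
$\|F(\tau)\|_G$ is therefore at most
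$$C \Big( \|\rho^{(k+1)}\|_1 + \sum_{i \leq k}\|\rho^{(i)}\|_\infty \Big)
\int_\bR \omega(a)(1 + |a|/\lambda)^k\, da .$$
As $\lambda \to \infty$, the bracket and the integral both tend to $1$. This
gives the first part of (\ref{eq:analytic}).

On the segment $\xi = j/J$, $\zeta = t' \in [-\delta,\delta]$, we have
$$g_j = \lambda^{-k-1} e^{i\lambda t'}
\int_\bR \omega(a)\, \varphi\Big(t' + \frac{aj}{J\lambda}\Big)\, da .$$
The modulus of its derivative of order $k+1$ in $t'$ tends uniformly to
$\varphi(t')$. For large $\lambda$, Lemma \ref{lm:basic}(ii) gives the second
part of (\ref{eq:analytic}).

Now take $J = 2^r$. Let $V$ be spanned by the real and imaginary parts of the
$g_j$. Suppose $T$ satisfies (\ref{eq:dist}), and extend it complex-linearly.
Paley's Theorem \ref{th:paley}, applied at each point of the measure space of
$\cZ$, gives
$$\Big( \sum_{i=1}^r |T g_{2^i}|^2 \Big)^{1/2} \leq
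C \int_0^{2\pi} |TF(\tau)|\, d\tau .$$
The right side is a Bochner integral in $\cZ$, and its norm is at most $C\Delta$
by (\ref{eq:analytic}). Apply Theorem \ref{th:maurey} to the real and imaginary
parts of the $Tg_{2^i}$. It shows that the left side has norm at least
$c\, r^{1/q}$, with $c$ and $q$ independent of $r$. So $\Delta \to \infty$ as
$r \to \infty$.

\medskip

(ii) Let $T$ satisfy (\ref{eq:dist}) on $\Pi_n$, and put $j = n-k$. Let
$H_1, \ldots, H_{h_n}$ be an orthonormal basis of $\cH_n$. Set
$$v_i := \cB-\int H_i(e) f_{j,e}\, d\sigma(e) \in \Pi_n .$$
At each point of the measure space of $\cZ$, the function $e \mapsto Tf_{j,e}$
belongs to $\cP_n$. Its component in $\cH_n$ has coefficients $Tv_i$. By Lemma
\ref{lm:top}(i),
$$\Big( \sum_i |Tv_i|^2 \Big)^{1/2} \leq
(h_n/\beta_n)^{1/2} \int |Tf_{j,e}|\, d\sigma(e).$$
Let $\gamma_i$ be independent standard Gaussian variables. Taking norms and
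using (\ref{eq:fjnorm}) and Theorem \ref{th:maurey}, we obtain
\begin{equation}
\bE \Big\| \sum_i \gamma_i v_i \Big\|_G \leq
C_k\, C_\cZ\, \Delta\, (h_n/\beta_n)^{1/2}.
\label{eq:gauss}
\end{equation}

For a lower bound, put $H = \sum \gamma_i H_i$. By (\ref{eq:coef}),
$c_j(\sum \gamma_i v_i; H) = \|H\|_2^2$. The left side of (\ref{eq:gauss}) is
thus at least
$$\bE \big( \|H\|_2^2 / \|H\|_\infty \big) \geq
(\bE \|H\|_2)^2 / \bE \|H\|_\infty .$$
Here $(\bE\|H\|_2)^2 \geq 2h_n/\pi$. By Bernstein's inequality on great circles,
$\|H\|_\infty$ is at most twice the maximum of $|H|$ on a $1/(2n)$-net. Such a
net can be chosen with at most $(An)^d$ points, where $A$ is absolute. Each
$H(e)$ is Gaussian with variance $h_n$. Hence $\bE\|H\|_\infty$ is at most an
absolute constant times $(h_n\, d \log(n+1))^{1/2}$. Comparison with
(\ref{eq:gauss}) proves (ii).

\medskip

(iii) {\it Lower bound.} Let $W$ satisfy (\ref{eq:acc}), and write
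$Df := f - \cI Wf$. Let $N$ be a positive integer. The Fej\'er kernels are
bounded in $L^1$, so (\ref{eq:fjnorm}) shows that
$$\Big\| \sum_{j=1}^{3N} \Big(1 - \frac{j}{3N}\Big) \sin(j\tau)\, f_{j,e}
\Big\|_G \leq C \qquad \mbox{for all } \tau \mbox{ and } e.$$
Apply $D$ and use Parseval's identity in $\tau$. This gives
$\sum_{j=N}^{2N} \|Df_{j,e}\|_\cX^2 \leq C\vareps^2$. We can therefore fix
$j \in [N,2N]$ with
\begin{equation}
\int \|Df_{j,e}\|_\cX\, d\sigma(e) \leq C \vareps N^{-1/2}.
\label{eq:err}
\end{equation}

Let $n = j+k$ and $u_e(x) := |x|^n Z_n(e \cdot x/|x|)$. This homogeneous
harmonic polynomial lies in $\cV_n$, and $\|u_e\|_\cX^2 \leq C h_n/n$. By
(\ref{eq:fj}) and Lemma \ref{lm:orth},
\begin{equation}
\langle f_{j,e}, u_e \rangle = h_n \int_{-1}^1 \psi_n U_{j-1}\, db
\geq c\, h_n n^{-s-1/2}.
\label{eq:pair}
\end{equation}

Expand $e \mapsto f_{j,e}$ in a basis of $\cP_n$. Since $W$ is linear, there are
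a finite positive measure $\nu$ on $Y$ and polynomials $P_y \in \cP_n$ such that
$Wf_{j,e} = P_y(e)\, d\nu(y)$ for all $e$. By (\ref{eq:fjnorm}),
$$\int_Y \|P_y\|_1\, d\nu(y) = \int \|Wf_{j,e}\|\, d\sigma(e) \leq C\|W\|.$$
Writing $y = (e',b)$, Lemmas \ref{lm:orth} and \ref{lm:top}(ii) give
\begin{equation}
\int \langle \cI W f_{j,e}, u_e \rangle\, d\sigma(e) =
\int_Y \psi_n(b) P_y^\sharp(e')\, d\nu(y)
\leq C n^{-s-1/2}\, \frac{h_n}{\beta_n}\, \|W\| .
\label{eq:pairW}
\end{equation}
Combine (\ref{eq:err}), (\ref{eq:pair}) and (\ref{eq:pairW}), and divide by
$h_n n^{-s-1/2}$. Since $s - 1/2 - (d-2)/2 = k+1$, the result is
$$c \leq C N^{-(d-2)/2}\|W\| + C \vareps N^{k+1}.$$
Take $N$ to be the integer part of a small multiple of $\vareps^{-1/(k+1)}$.
The lower bound follows.

\medskip

{\it Upper bound.} Let $N > 8d + 4k$. It suffices to construct a formula of norm
$O(N^{(d-2)/2})$ and accuracy $O(N^{-k-1})$. We keep all the coefficients of
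Proposition \ref{pr:coef} for $j \leq N$. For larger $j$ we taper the harmonics
of highest degree.

Fix an even smooth $\chi$ with $0 \leq \chi \leq 1$, equal to $1$ on $[-1,1]$
and supported in $[-2,2]$. Let $N_r = 2^r N$, and let $R$ be the least integer
with $N_R \geq N^{2k+2}$. Put
$$\chi_0(j) = \chi(j/N), \qquad
\chi_r(j) = \chi(j/N_r) - \chi(2j/N_r) \quad (1 \leq r \leq R).$$
Let $q_r$ be the integer part of $\min\{2^{3r/2}, N_r/(8d)\}$, and define
$$a_r(z) = \sum_i a_{r,i} z^i :=
\Big( \frac{1 + z + \cdots + z^{q_r - 1}}{q_r} \Big)^d, \qquad
K_{r,n} := \sum_i a_{r,i} K_{n-2i}.$$
Note that $K_{0,n} = K_n$. The function $e' \mapsto K_{r,n}(e \cdot e')$, which
we denote by $K_{r,n}^e$, belongs to $\cP_n$. Hence
$$(W_0 f)(e,\theta) := \sum_{r=0}^R \sum_{j \geq 1}
\chi_r(j)\, c_j(f; K_{r,j+k}^e)\, \sin j\theta$$
is well defined and linear in $f$. By the definition of $c_j$ and
(\ref{eq:min}), it is enough to estimate the norm and the error when $f$ is a
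single unit. Units with $|b| \geq 1$ lie in $\Pi_k$ and are sent to $0$. So let
$f = \Phi(e',\cos\theta')$, for which
$c_j(f;P) = (2/\pi) P(e')\sin j\theta'$.

First we estimate the norm. Fix $r$, put $h = 1/N_r$, and let
$z = e^{-h+i\theta}$. By (\ref{eq:gen}),
$$\Psi(\theta,\alpha) := \sum_{n \geq 0} K_{r,n}(\cos\alpha) z^n =
a_r(z^2)(1 - ze^{i\alpha})^{-d/2}(1 - ze^{-i\alpha})^{-d/2}.$$
The sum $\sum_{j \geq -k} \chi_r(j) K_{r,j+k}(\cos\alpha) e^{ij\theta}$ is
obtained from $z^{-k}\Psi$ by the multiplier $\chi_r(j)e^{jh}$. This multiplier
is a dilate of one of two fixed smooth compactly supported functions, so it is
uniformly bounded on $L^1(d\theta)$. Terms with $j \leq 0$ occur only for
$r = 0$ and contribute $O(1)$. Also, $\sin j\theta \sin j\theta'$ is a
combination of the real parts of $e^{ij(\theta \pm \theta')}$. Thus the $r$-th
part of $W_0 f$ has $L^1$-norm at most
$$C + C \int_0^{\pi/2}\!\!\int_0^\pi
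|\Psi(\theta,\alpha)| \sin^{d-2}\alpha\, d\alpha\, d\theta ,$$
where the symmetries of $\Psi$ have been used to restrict $\theta$. In this
range,
$$|\Psi| \leq C (1 + q_r\theta)^{-d}
(h + |\alpha - \theta|)^{-d/2}(h + \alpha + \theta)^{-d/2}.$$
Leave aside the first factor and integrate in $\alpha$. Since $d \geq 3$, the
part $\alpha \leq 2(\theta+h)$ contributes at most
$C h^{1-d/2}(\theta+h)^{d/2-2}$. The rest contributes at most
$C(\theta+h)^{-1}$, which is of no larger order. As $hq_r \leq 1$, integration
in $\theta$ now gives the bound $C(hq_r)^{1-d/2}$. Summing over $r$,
$$\|W_0\| \leq C \sum_{r=0}^R (N_r/q_r)^{(d-2)/2}
\leq C \big( N^{(d-2)/2} + R \big) \leq C N^{(d-2)/2}.$$

Next we estimate the error. Suppose for the moment that each $K_{r,n}$ is
replaced by $K_n$. By (\ref{eq:fj}) and the reproducing property of $K_n$, the
function $\cI W_0 f$ would then agree modulo $\Pi_k$ with
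\begin{equation}
\frac{2}{\pi} \sum_{j \geq 1} \chi(j/N_R) \sin(j\theta')\, f_{j,e'} .
\label{eq:mean}
\end{equation}
Consider $\theta \mapsto \Phi(e',\cos\theta)$ as a map into $\cX/\Pi_k$. It
vanishes at $0$ and $\pi$ and is H\"older continuous with exponent $1/2$,
uniformly in $e'$. By (\ref{eq:fj}), the sum (\ref{eq:mean}) is a smooth mean of
its sine series at $\theta'$. Hence (\ref{eq:mean}) differs from $f$ in
$\cX/\Pi_k$ by at most $C N_R^{-1/2} \leq C N^{-k-1}$.

The replacement changes the $r$-th part of the weight, for $r \geq 1$, by
$$w_r(e,\theta) = \frac{2}{\pi} \sum_{j \geq 1} \chi_r(j)
\sin j\theta' \sin j\theta \;(K_{j+k} - K_{r,j+k})(e \cdot e').$$
Here $N_r/2 \leq j \leq 2N_r$. The difference $K_n - K_{r,n}$ is a combination
of the $Z_l$ with $n - 2dq_r < l \leq n$, with coefficients in $[0,1]$. So only
degrees $l \geq N_r/4$ occur in $w_r$, and orthogonality gives
$\|w_r\|_2^2 \leq C N_r\, q_r\, N_r^{d-2}$. By Lemma \ref{lm:smooth},
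$$\|\cI w_r\|_\cX \leq C N_r^{-k-1} q_r^{1/2} \leq C\, 2^{-r/4} N^{-k-1}.$$
These errors are summable in $r$. The correction (\ref{eq:corr}) completes the
proof. \eop

The last formula is exact on $\Pi_{N+k}$, which is spanned by $\Pi_k$ and the
$f_{j,e}$ with $j \leq N$. For the ball of fixed dimension $d \geq 3$ we
therefore have
\begin{equation}
c\, n^{(d-2)/4}/\sqrt{\log (n+1)} \leq \Delta_{L^1}(\Pi_n)
\leq C\, n^{(d-2)/2}.
\label{eq:gap}
\end{equation}
If instead $n = d > k$, part (ii) and Stirling's formula give
$\Delta_\cZ(\Pi_d) \geq c\,(1.6)^d$, with $c$ independent of $d$.

\section{An example involving the cube}

Part (i) of the Main Theorem does not depend on the shape of the domain. The
size of the loss does.

\begin{proposition}
If $\Omega$ is a cube, then $\Lambda(\vareps) \leq C \log^d(1/\vareps)$ for
$0 < \vareps < 1/2$.
\label{pr:cube}
\end{proposition}

\bop Extend functions across the faces by the usual higher-order reflections.
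Then multiply by a product of compactly supported $C^k$ splines of one variable
that equals $1$ on $\Omega$. This defines an extension operator $E$ that is
bounded on $L^2$ and on $W^{k,\infty}$.

For $f \in \cX$, put $g = Ef$. With $\chi$ as above, let $g_R$ have Fourier
transform $\chi(2^{-R}|\xi|)\,\hat g(\xi)$. Fourier inversion in polar
coordinates gives $g_R(x) = \int \rho_e(e \cdot x)\, d\sigma(e)$, where
$$\rho_e(b) = c_d \int_\bR |t|^{d-1} \chi(2^{-R}t)\, \hat g(te)\, e^{itb}\, dt.$$
Let $W_0 f$ be the measure $\frac{1}{k!}\rho_e^{(k+1)}(b)\, d\sigma\, db$ on
$|b| \leq 1$. By Taylor's formula, $\cI W_0 f \equiv g_R$. The map $W_0$ is
linear and continuous on $\cX$, so we need only consider a unit $f$.

For a unit, $g$ and its derivatives of order $k$ are sums of terms $p\,1_Q$,
where $p$ is a polynomial and $Q$ is a convex polytope in a fixed ball. The
number of terms, the number of faces, and the degrees and coefficients are all
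bounded uniformly. In particular, $g$ is uniformly bounded in $L^\infty$ and in
$BV$, so $\|g - g_R\|_2 \leq C\,2^{-R/2}$.

We use a familiar estimate for Fourier transforms of polytopes (cf.
\cite{bct97}). For a face $F$, let $\xi_F$ be the component of $\xi$ parallel to
$F$. Then
$$|\hat g(\xi)| \leq C A(\xi), \qquad
A(\xi) := (1+|\xi|)^{-k} \sum \prod_{i=1}^d (1 + |\xi_{F_i}|)^{-1}.$$
The sum runs over the polytopes $Q$ and the chains of faces
$F_1 \subset \cdots \subset F_d = Q$ with $\dim F_i = i$. To prove this, bound
$\int_F p\, e^{-i\xi \cdot x}$ by induction on $\dim F$. If $|\xi_F| \leq 1$,
use the trivial bound. Otherwise integrate by parts in the direction $\xi_F$
until $p$ is exhausted.

Each chain has an adapted orthonormal basis in which $|\xi_{F_i}| \geq |\xi_i|$.
Hence, for $\lambda = 2^r$ with $r \geq 1$,
\begin{equation}
\int A(\lambda e)\, d\sigma(e) \leq C \lambda^{-d-k} r^{d-1}.
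\label{eq:flag}
\end{equation}

Let $g^e(b)$ be the integral of $g$ over the hyperplane $e \cdot x = b$. It is a
piecewise polynomial of bounded degree with a bounded number of knots, and its
Fourier transform is $\hat g(te)$. Fix an integer $M$ larger than that degree
and than $d+k$. Let $v$ be the $M$-th difference of $g^e$ with step $1/\lambda$.
It is supported on a set of length $O(1/\lambda)$, so
$$\|v\|_1^2 \leq \frac{C}{\lambda} \int_\bR
\min\{1, |t|/\lambda\}^{2M} A(te)^2\, dt \leq C A(\lambda e)^2 .$$
The last step holds because $A(te)/A(\lambda e)$ is at most
$(\lambda/|t|)^{d+k}$ for $|t| \leq \lambda$, and at most $2\lambda/|t|$ for
$|t| \geq \lambda$.

Now split $\chi(2^{-R}t)$ into $\chi(t)$ and the pieces
$\chi(t/\lambda) - \chi(2t/\lambda)$. The first contributes $O(1)$ to
$\|W_0 f\|$. On the support of the piece with index $\lambda$, the factor
$e^{it/\lambda} - 1$ does not vanish. The corresponding part of
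$\rho_e^{(k+1)}$ is therefore the convolution of $v$ with a kernel of $L^1$-norm
$C\lambda^{d+k}$. By (\ref{eq:flag}), it contributes at most $Cr^{d-1}$. Thus
$\|W_0\| \leq CR^d$. Take $R$ of order $\log(1/\vareps)$ and apply
(\ref{eq:corr}). \eop

\section{Application: Extension operators and stable weights}

A function $F$ in the Radon-domain $BV$ space of order $k+1$ on $\bR^d$
determines linearly a finite measure $w_F$ on $S^{d-1} \times \bR$, and its
seminorm is $\|w_F\|$ \cite{owss20,pn21}. On the unit ball, $F$ agrees modulo
$\Pi_k$ with the integral of the units against the restriction of $w_F$ to $Y$.

\begin{corollary}
Let $d \geq 2$ and let $\Omega$ be a Lipschitz domain.

(i) $\Lambda(\vareps) \to \infty$ as $\vareps \to 0$.

(ii) No map $W: \cX_G \to \cM(Y)$ with $\cI W f = f$ is Lipschitz, whether or
not it is linear.

(iii) There is no bounded linear extension operator from $\cX_G$ to the
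Radon-domain $BV$ space on $\bR^d$.
\label{co:ext}
\end{corollary}

\bop (i) Let $V \subset \cX_G$ be finite-dimensional. Its unit sphere is compact
in $\cX$, so it has positive distance from the closed set
$\{\|f\|_G \leq 1/2\}$. If $\vareps$ is smaller than this distance,
(\ref{eq:acc}) implies $\|Wf\| \geq \|\cI Wf\|_G \geq \|f\|_G/2$ on $V$. Thus
$2\Lambda(\vareps) \geq \Delta_{\cM(Y)}(V)$, and Theorem \ref{th:main}(i)
applies.

(ii) We have $\|Wf - Wg\| \geq \|f-g\|_G$, so a Lipschitz $W$ would be
bi-Lipschitz. Since $\cM(Y)$ is a dual space, Theorem \ref{th:hm} would bound
$\Delta_{\cM(Y)}(V)$ uniformly in $V$.

(iii) Given such an operator $f \mapsto F$, let $W_0 f$ be the restriction of
$w_F$ to $Y$. Then (\ref{eq:corr}) would give a bounded linear right inverse of
$\cI$, contrary to (ii). \eop

\section{Tensor-product interpretation}

The subspaces used on the ball are tensor powers of Euclidean space. Give the
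symmetric tensors of order $n$ over $\bR^d$ the projective norm
$$\gamma(t) := \inf \Big\{ \sum |a_i| \;:\;
t = \sum a_i\, e_i^{\otimes n},\; e_i \in S^{d-1} \Big\}.$$
The dual space is $\cP_n$ with the supremum norm.

\begin{proposition}
Let $\Omega$ be the unit ball, $d \geq 2$ and $n > k$. The assignment
$e^{\otimes n} \mapsto f_{n-k,e}$ extends to a linear map $t \mapsto f_t$ with
$$\frac{\pi}{2}\, \gamma(t) \leq \|f_t\|_G \leq C_k\, \gamma(t).$$
Its image is the range of a projection on $\cX_G$ of norm at most $C_k$.
\end{proposition}

\bop The map is well defined because $e \mapsto f_{n-k,e}(x)$ lies in $\cP_n$.
The upper bound follows from (\ref{eq:fjnorm}). By (\ref{eq:coef}), the map
$f \mapsto c_{n-k}(f;\cdot) \in \cP_n^*$ is a left inverse of norm at most
$2/\pi$. \eop

So the variation on the ball contains the nuclear norms of symmetric tensors of
every order above $k$, with constants independent of the order and the
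dimension.

There is also a consequence for networks with values in a Banach space $E$. The
identity $L^1 \otimes_\gamma E = L^1(E)$, which underlies
\cite[section 8]{kv13}, shows that the norm of a tensor in $L^1 \otimes E$ does
not change when $E$ is enlarged. The variation space behaves differently.

\begin{corollary}
Let $d \geq 2$ and let $\Omega$ be a Lipschitz domain. There are a Banach space
$E'$ and a closed subspace $E$ such that the norms of $\cX_G \otimes_\gamma E$
and $\cX_G \otimes_\gamma E'$ are not equivalent on $\cX_G \otimes E$.
\end{corollary}

\bop Embed $E = \cX_G^*$ isometrically in a space $E' = C(K)$ with $K$ compact.
If the norms were equivalent, the Hahn--Banach theorem would extend the duality
pairing on $\cX_G \times E$ to a bounded bilinear form on $\cX_G \times E'$.
This form would embed $\cX_G$ isomorphically in the space of measures $C(K)^*$,
contrary to Theorem \ref{th:main}(i). \eop

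\section{Some concluding remarks}

Kainen and Vogt proposed Choquet's theorem as a common framework for sums and
integrals of units \cite[section 11]{kv13}. For the units considered here,
representing measures always exist. What is lost on a bounded domain in several
variables is a good rule for choosing them: no choice is bounded and linear, or
even Lipschitz.

A common way to construct a network is to write down a linear integral formula
and then sample $m$ units from it. The usual estimate bounds the resulting error
by a multiple of $\vareps + \Lambda(\vareps)m^{-1/2}$. On a cube this recovers
Barron's rate up to logarithms. On a ball it guarantees accuracy $\vareps$ only
when $m$ has order $\vareps^{-2-(d-2)/(k+1)}$, whichever linear formula is used.

Some questions remain. We have not closed the gap between the exponents in
(\ref{eq:gap}). Nor have we determined the order of $\Lambda(\vareps)$ for the
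disc, the cube, or a general smooth domain. Some restriction on $\cZ$ is
necessary, since duality expresses every norm as a supremum of linear
functionals. We do not know whether $\cX_G$ on the ball itself has finite
cotype.

\section{Appendix: Some key theorems}

The first theorem combines the definition of cotype with Maurey's form of
Khintchine's inequality; see \cite[Chapters 12 and 16]{djt95}. All $L^1$-spaces
satisfy it with $q = 2$ and the same constant.

\begin{theorem}[Maurey]
Let $\cZ$ be a Banach function space of finite cotype. There are $q < \infty$
and $C_\cZ$ such that, for finitely many $z_i \in \cZ$ and independent standard
Gaussian variables $\gamma_i$,
$$C_\cZ^{-1} \Big( \sum \|z_i\|^q \Big)^{1/q} \leq
\bE \Big\| \sum \gamma_i z_i \Big\| \leq
C_\cZ \Big\| \Big( \sum |z_i|^2 \Big)^{1/2} \Big\| .$$
\label{th:maurey}
\end{theorem}

The next two results can be found in \cite{du70}. The second is Jensen's
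inequality applied to the reversed polynomial.

\begin{theorem}[Paley]
If $p(\tau) = \sum_{j \geq 0} a_j e^{ij\tau}$ is a finite sum, then
$$\Big( \sum_{i \geq 1} |a_{2^i}|^2 \Big)^{1/2} \leq
C \int_0^{2\pi} |p(\tau)|\, d\tau$$
with an absolute constant $C$.
\label{th:paley}
\end{theorem}

\begin{theorem}[Jensen]
If $p(t) = \sum_{|j| \leq n} a_j e^{ijt}$, then
$$|a_n| \leq \exp \Big( \frac{1}{2\pi} \int_0^{2\pi} \log |p(t)|\, dt \Big).$$
\label{th:jensen}
\end{theorem}

For the following facts see \cite[sections 4.3 and 7.32]{sz75}. As usual,
$(a)_m = a(a+1)\cdots(a+m-1)$.

\begin{theorem}
Let $a \geq 0$, and let $Q$ be the orthogonal polynomial of degree $m$ for the
weight $(1-t^2)^a$ on $[-1,1]$, with $Q(1) = 1$. Then
$$(1-t^2)^a Q(t) = \frac{(-1)^m}{2^m (a+1)_m}\, \frac{d^m}{dt^m}(1-t^2)^{m+a},$$
and $|Q(\cos\theta)| \leq C_a \big((m+1)\sin\theta\big)^{-a-1/2}$ for
$0 < \theta < \pi$.
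\label{th:jacobi}
\end{theorem}

The last result is from \cite{hm82}.

\begin{theorem}[Heinrich--Mankiewicz]
If a separable Banach space has a bi-Lipschitz embedding into a dual Banach
space, then it has a linear embedding into that space with no larger distortion.
\label{th:hm}
\end{theorem}

\end{document}
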